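# Exact Laplace approximation of transition densities in nonpositive curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the Laplace approximation around the minimum energy path equals the transition density of a smooth elliptic Stratonovich equation on $\mathbb R^q$, for all times and end points. The inverse diffusion matrix is assumed to be a complete metric, in which the drift grows at most linearly. If this metric has nonpositive curvature, then exactness forces every non-Euclidean irreducible factor of dimension other than three to be the symmetric space of a complex simple Lie group. No homogeneity, periodicity, lower curvature bound or reversibility is assumed. The same conclusion holds for a three-dimensional factor whose scalar curvature has a local minimum. Under this proviso we characterize the diffusion coefficients of nonpositive curvature for which some drift makes the approximation exact. For $q\le2$ no curvature assumption is needed, and the exact models are the linear Gaussian ones up to a change of coordinates.

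*Key words:* Stochastic differential equation, Laplace approximation, heat kernel, Busemann function, symmetric space, rank rigidity

*2020 MSC:* 60H10, 60J35, 58J35, 53C24

## 1 Introduction

Likelihood inference for a discretely observed diffusion rests on its transition density. For the $q$-dimensional Stratonovich equation

$$dX(t)=b(X(t))\,dt+\sum_{i=1}^d\sigma_i(X(t))\circ dB_i(t),\tag{1}$$

Markussen [17] approximates this density by applying Laplace's method to the driving Brownian motion. He observes that the result is exact for Brownian motion and the Ornstein–Uhlenbeck process, and that exactness survives a change of coordinates. Thygesen [22] gives a control theoretic derivation and studies the error numerically. In this paper we ask which other models have no error at all.

The question has two classical relatives. For the renormalized saddlepoint approximation of univariate sample means, the exact cases are the normal, gamma and inverse Gaussian laws [7, 3]. For path integrals on manifolds, the question was posed by Dowker [8]. The leading term is known to be exact on compact Lie groups, after summation over geodesics, and on the symmetric spaces of complex Lie groups [11]. See also [1, 9], and [6] for symmetric spaces with terminating expansions. The converse results known to us start from a space that is already symmetric. An example is the characterization of compact groups by Szőke [21] in a related quantization problem. Here the symmetry is part of the conclusion.

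Put $g=(\sigma\sigma^\top)^{-1}$ and $L=\sum_i\sigma_i^2$, so that the generator of eq. (1) is $\frac12L+b$. Suppose that $g$ is complete and has nonpositive curvature. This is the standard condition ensuring that minimum energy paths are unique and nondegenerate when $b=0$. Our main result, Theorem 3, says that some drift of at most linear growth makes the Laplace approximation exact if and only if

$$(\mathbb R^q,g)\cong\mathbb R^{k}\times\prod_{j}\mathsf G_j/\mathsf K_j,\qquad L=\Delta+2\nabla\log h\cdot\nabla,\qquad \Delta h=\tfrac16\mathrm{Scal}\cdot h.\tag{2}$$

Here $\mathsf G_j$ is a complex simple Lie group, $\mathsf K_j$ is a maximal compact subgroup, $h$ is a positive function, and Scal is the scalar curvature. There is one proviso: if $g$ has irreducible factors of dimension three, then their scalar curvature is required to have a local minimum. We have not been able to remove this condition. The factors of all other dimensions are determined without it.

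Section 2 fixes the assumptions. In Section 3 we reduce exactness to an elliptic equation for the amplitude of the approximation. This equation has local solutions that are not symmetric, so the proof has to be global. Section 4 contains the two main arguments. First, optional stopping shows that a single geodesic of rank one forces $q=3$. Secondly, in higher rank, an energy estimate and the maximum principle show that Busemann functions depend linearly on their direction within a flat. This linearity takes the place of the group action in the rank rigidity theorems [2, 5, 20], and allows us to apply a criterion of Eberlein [10]. Section 5 proves the classification and gives three settings in which only Gaussian models are exact. Section 6 discusses the assumptions and gives examples, among them a stochastic volatility model.

## 2 Geometric notation and regularity conditions

All coefficients are smooth. We write $M=\mathbb R^q$ and fix $o\in M$. Norms, gradients, the Laplacian and densities refer to $g$, which also identifies vector fields with one-forms. The distance is $r(x,y)$, and $r_y=r(\cdot,y)$. We use the following conditions.

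- **(A1)** The matrix $\sigma\sigma^\top$ is everywhere invertible, and $g=(\sigma\sigma^\top)^{-1}$ is complete.
- **(A2)** We have $|b|\le C(1+r_o)$ for some constant $C$.
- **(A3)** The sectional curvature of $g$ is nonpositive.

Smooth coefficients satisfying the conditions of [17] satisfy (A1) and (A2).

Let $p(t,x,y)$ be the transition density of eq. (1), killed at explosion. The minimum energy is

$$S(t,x,y)=\min\Big\{\tfrac12\int_0^t|\dot\gamma-b(\gamma)|^2\,ds:\ \gamma(0)=x,\ \gamma(t)=y\Big\}.$$

When the minimizer $\gamma$ is unique and has nondegenerate second variation, the Laplace approximation is

$$\hat p=(2\pi t)^{-q/2}a\,e^{-S},\qquad a(t,x,y)=\exp\Big(-\frac12\int_0^t\Big[(LS)\big(s,\gamma(t-s),y\big)-\frac qs\Big]ds\Big),\tag{3}$$

where $L$ acts on the initial point. We take eq. (3) as the definition. It is the usual transport form of the leading small noise term [19, 22], which [17] writes as an operator determinant. To see the correspondence, apply Laplace's method to one Brownian increment at a time. An increment over a time step $\eta$ has Hessian $\eta^{-1}(I+\eta E)$ with $\operatorname{tr}E=LS+O(\eta)$, and the product of the determinants gives the exponential in eq. (3).

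We call the Laplace approximation *exact* if, for all $t>0$ and $x,y\in M$, the minimizer is unique and nondegenerate and $\hat p(t,x,y)=p(t,x,y)$.

Under (A1) and (A3), $M$ is a Hadamard manifold, and we use the following facts from [2]. The Busemann functions $\beta_\xi$, normalized to vanish at $o$, are convex, have unit gradient, and depend continuously on $\xi$ in the compact ideal boundary $\partial M$. We have $\operatorname{Hess}r_y^2\ge2g$. The norm of a Jacobi field is convex, and a Jacobi field of constant norm is parallel. Two geodesics at bounded distance span a flat strip, and the union of all geodesics at bounded distance from a given one is convex.

We write $\gamma_v$ for the geodesic with initial velocity $v$. For $x\in M$, the symmetry $s_x$ of $\partial M$ maps $\gamma_v(\infty)$ to $\gamma_v(-\infty)$ for $v\in T_xM\setminus\{0\}$. The point $s_x\xi$ is jointly continuous in $(x,\xi)$.

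We also use the Harnack inequalities, Schauder estimates and the strong maximum principle [12], together with the two theorems below. Theorem 1 is due to Eberlein [10]. Theorem 2 is the noncompact dual of [16, Theorem 4.4, p. 82]. A space $\mathsf G/\mathsf K$ as in eq. (2), with an invariant metric, is said to be of *complex type*. The only such space of dimension three is hyperbolic space.

**Theorem 1.** *Suppose that the boundary of an irreducible Hadamard manifold contains a nonempty proper closed subset that is invariant under every $s_x$. Then the manifold is a symmetric space of noncompact type and rank at least two.*

**Theorem 2.** *An irreducible symmetric space of noncompact type is of complex type if and only if its restricted root system is reduced and all multiplicities equal two.*

## 3 Exactness as an elliptic equation

Consider a complete manifold $M$ of dimension $q$ on which every $\exp_x$ is a diffeomorphism, and a real operator

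$$P=(\nabla+A)^2+V=\Delta+2A\cdot\nabla+\operatorname{div}A+|A|^2+V.$$

The operator $L$ has this form. The formal adjoint $P^*$ is obtained by changing the sign of $A$. Put $\Omega=dA$. Let $\Theta(x,y)=\Theta(y,x)$ be the Jacobian of $\exp_x$ at $\exp_x^{-1}y$, and define

$$G=\Theta^{-1/2},\qquad F(x,y)=G(x,y)\exp\int_x^yA,$$

where the integral is along the geodesic. Write $G_y=G(\cdot,y)$ and $F_y=F(\cdot,y)$. The kernel associated with $P^*$ is $F(y,x)$. Since $\Delta r=(q-1)/r+\partial_r\log\Theta$, we have

$$P\big(F_y\,f(r_y)\big)=F_y\,(\mathcal Df)(r_y)+f(r_y)\,PF_y,\qquad \mathcal Df=f''+\frac{q-1}{r}f'.\tag{4}$$

We call $P$ *exact* if $PF_y=0$ for every $y$. A change of gauge $P\mapsto h^{-1}Ph$ with $h>0$ replaces $A$ by $A+d\log h$, and preserves $V$, $\Omega$ and exactness.

**Proposition 1.** *Assume (A1) and (A2), and suppose that the Laplace approximation is exact. Then every $\exp_x$ is a diffeomorphism. The functions $tS$ and $a$ extend smoothly to $t=0$, with values $r^2/2$ and $F$. Moreover, $La(t,\cdot,y)=0$ for all $t\ge0$. In particular, $L$ is exact.*

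**Proof.** The function $\bar S=tS$ is the minimum of $\frac12\int_0^1|\dot c-tb(c)|^2$ over curves from $x$ to $y$. By (A2), curves from $x$ with bounded energy stay in a compact set. Extremals conserve $|\dot c|^2-t^2|b(c)|^2$, so they exist on $[0,1]$ for every initial velocity.

Fix $t>0$ and $x$. By uniqueness, the initial velocity of the minimizer depends continuously on $y$. By nondegeneracy, the end point map is a local diffeomorphism at this velocity. Hence the initial velocities of minimizers form an open subset of $T_xM$. This set is also closed, so every extremal minimizes. Letting $t\to0$ shows that every geodesic minimizes. Thus $\exp_x$ is a diffeomorphism, and by the inverse function theorem $c$ and $\bar S$ are smooth in $(t,x,y)$ up to $t=0$.

We can now write

$$\log a=-\frac12\int_0^1\big[(L\bar S)(t\theta,c(1-\theta),y)-q\big]\frac{d\theta}{\theta}.$$

The bracket is smooth and vanishes at $\theta=0$, so $a$ is smooth up to $t=0$. The identity $L(r_y^2/2)-q=r\partial_r\log\Theta+2rA(\partial_r)$ gives $a(0,x,y)=F(x,y)$.

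The Hamilton–Jacobi equation and eq. (3) give, for $\tilde a=t^{-q/2}a$,

$$\partial_tS=b\cdot\nabla S-\tfrac12|\nabla S|^2,\qquad \partial_t\tilde a=(b-\nabla S)\cdot\nabla\tilde a-\tfrac12(LS)\,\tilde a.\tag{5}$$

Consequently $(\frac12L+b-\partial_t)\hat p=\frac12(2\pi t)^{-q/2}e^{-S}La$. The backward equation for $p$ shows that $La=0$. $\square$

If $k>0$ and $Pk=0$, we call the diffusion with generator $\frac12k^{-1}Pk$ the *$k$-process*. For $x\in M$, let $\mathcal M_xu(s)$ be the average of $(u/F_x)(\exp_xs\theta)$ over unit vectors $\theta\in T_xM$. The next lemma is of a known kind, compare [1, 9, 23].

**Lemma 1.** *Let $P$ be exact. Then the minimal heat kernel of $\frac12P$ is*

$$K_t(x,y)=(2\pi t)^{-q/2}F(x,y)\,e^{-r(x,y)^2/2t}.\tag{6}$$

*The operator $P^*$ is exact, and $\mathcal M_xP=\mathcal D\mathcal M_x$. Every $k$-process is non-explosive and satisfies $\mathbb E_x[r(x,X(t))^2]=qt$.*

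**Proof.** By eq. (4), $r_y^2$ evaluated along the $F_y$-process is a squared Bessel process of dimension $q$. The $F_y$-process has transition density $K_t(x,z)F_y(z)/F_y(x)$. Comparing the probabilities of small balls around $y$ gives eq. (6). The forward equation for $K_t$, together with eq. (4) for $P^*$, then gives $P^*F(x,\cdot)=0$.

The measure $F(x,z)F(z,x)\,d\mathrm{vol}(z)$ is Lebesgue measure in normal coordinates at $x$. Hence, for smooth radial test functions,

$$\int_Mu\,F(x,\cdot)f(r_x)\,d\mathrm{vol}=\int_{\mathbb R^q}\mathcal M_xu(|w|)\,f(|w|)\,dw.$$

Replacing $u$ by $Pu$ and using eq. (4) for $P^*$ proves $\mathcal M_xP=\mathcal D\mathcal M_x$. If $Pk=0$, then $\mathcal M_xk$ is the constant $k(x)$. By eq. (6), the distance $r(x,X(t))$ for the $k$-process therefore has the same law as for Brownian motion in $\mathbb R^q$. $\square$

Put $A_y=A-d\int_y^{\,\cdot}A$. Let $c$ be the geodesic from $y$ to $x$, and let $J$ be the Jacobi field along $c$ that vanishes at $y$ and equals $e$ at $x$. Stokes' theorem gives

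$$A_y(x)(e)=\int\Omega(\dot c,J).\tag{7}$$

**Lemma 2.** *Let $P$ be exact. Then $V=-\frac16\mathrm{Scal}$, and*

$$(\Delta+V+|A_y|^2)\,G_y=0,\tag{8}$$

$$\Delta\mathrm{Scal}+|\mathrm{Rm}|^2-|\mathrm{Ric}|^2+15|\Omega|^2=0.\tag{9}$$

*The manifold has a real analytic structure in which $g$ and, after a change of gauge, $P$ are analytic. If $G\equiv1$, then $g$ is flat and $\Omega=0$.*

The proof is a local computation and is given in the appendix.

**Lemma 3.** *Let $P$ be exact. If $q\le2$, then $g$ is flat and $\Omega=0$. If $q\ge3$, then for all $x,x'\in M$ the function $\psi=F(x',\cdot)/F(x,\cdot)$ satisfies*

$$\int_{T_xM}|\nabla\psi|^2(\exp_xw)\,|w|^{2-q}\,dw<\infty.\tag{10}$$

**Proof.** Harnack's inequality for the positive solutions $F_z$ shows that $\psi(z)=F_z(x')/F_z(x)$ is bounded in $z$. Since $P^*$ is exact,

$$P^*\big(\psi^2F(x,\cdot)\big)=2|\nabla\psi|^2F(x,\cdot).$$

Let $\mu(s)$ and $e(s)$ be the averages of $\psi^2$ and $|\nabla\psi|^2$ at $\exp_xs\theta$ over unit vectors $\theta$. Lemma 1 for $P^*$ gives $\mathcal D\mu=2e$, that is,

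$$\mu'(s)=2s^{1-q}\int_0^su^{q-1}e(u)\,du.$$

Since $\mu$ is bounded, for $q\ge3$ we get $\int_0^\infty u\,e(u)\,du<\infty$, which is eq. (10). For $q\le2$ we get $e=0$. Then $\psi(x)=\psi(x')$, which says that $G(x,x')=1$, and Lemma 2 applies. $\square$

### 3.1 Limits at infinity

**Lemma 4.** *Let $P$ be exact on a Hadamard manifold, and put $k_z=F_z/F_z(o)$. Every sequence $z_j\to\xi\in\partial M$ has a subsequence along which $k_{z_j}$ converges in $C^\infty_{\rm loc}$. Every such limit $k$ is positive and satisfies*

$$Pk=0,\qquad P(k\beta_\xi)=0.\tag{11}$$

*The function $\beta_\xi$ is analytic, and $r_z-r_z(o)\to\beta_\xi$ in $C^2_{\rm loc}$ as $z\to\xi$. On a fixed ball, the Hessians of $r_z$ are equicontinuous as $z$ ranges outside a larger ball.*

**Proof.** Compactness of the family $k_z$, and positivity of its limits, follow from Harnack's inequality and interior estimates. By eq. (4),

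$$P\big(k_z\,(r_z-r_z(o))\big)=(q-1)k_z/r_z$$

away from $z$. On a fixed ball, the right hand side is bounded in Lipschitz norm for $z$ outside a larger ball, and tends to zero as $z\to\xi$. This gives eq. (11), and Schauder estimates give the last two assertions. In an analytic gauge both $k$ and $k\beta_\xi$ are analytic, and hence so is $\beta_\xi$. $\square$

## 4 Structure of the noise metric

In this section $P$ is an exact operator on a Hadamard manifold $M$ of dimension $q\ge3$. For a nonzero $v\in T_xM$, let $\mathfrak f(v)\subset T_xM$ consist of the initial values of the parallel Jacobi fields along $\gamma_v$. The *rank* of $M$ is $\ell=\min_v\dim\mathfrak f(v)$, and $v$ is *regular* if $\dim\mathfrak f(v)=\ell$.

### 4.1 Rank one

**Proposition 2.** *If $\ell=1$, then $q=3$.*

**Proof.** Let $\gamma$ be a unit speed geodesic with regular velocity, and take $o=\gamma(0)$. Let $\beta^\pm$ be the Busemann functions of $\gamma(\pm\infty)$. Put $\kappa=(q-1)/2$ and $H=r^{-\kappa}F$.

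*Step 1: nearby geodesics cross a fixed disc.* The Hessian of $\beta^++\beta^-$ at $o$ is positive definite on $\dot\gamma^\perp$. Indeed, a null vector $e$ is annihilated by both Hessians. The Jacobi field with $J(0)=e$ and $J'(0)=0$ is then bounded in both directions, and hence parallel.

Choose a small closed disc $D\subset\exp_o(\dot\gamma^\perp)$ centered at $o$, on which $\beta^++\beta^-$ is uniformly convex in normal coordinates. By Lemma 4 there are neighborhoods $U^\pm$ of $\gamma(\pm\infty)$ in $M\cup\partial M$, far from $D$, with the following property. For points $x\in U^-$ and $z\in U^+$ of $M$, the function $r_x+r_z$ is uniformly convex on $D$ and has an interior minimum $w=w(x,z)$, and the vectors $\nabla r_x$ and $\nabla r_z$ point to opposite sides of $D$. At $w$ these unit vectors have opposite tangential components. They are therefore opposite, and $w$ lies on the geodesic from $x$ to $z$.

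*Step 2: factorization.* The quantity $r^{q-1}\Theta(x,z)$ is the determinant at $z$ of the normal Jacobi tensor that vanishes at $x$ with unit derivative. Its Wronskian with the corresponding tensor vanishing at $z$ is constant. Evaluating this Wronskian at $w$ and at $z$, and using additivity of $\int A$, we obtain

$$H(x,z)=H(x,w)\,H(w,z)\,\det{}^{\perp}\big(\operatorname{Hess}(r_x+r_z)(w)\big)^{-1/2}.\tag{12}$$

The determinant is taken perpendicular to the geodesic. By Step 1 it is bounded away from zero.

Choose $z_j=\gamma(s_j)$ with $s_j\to\infty$ and $k_{z_j}\to k$. Then also $H(\cdot,z_j)/H(o,z_j)\to k$ locally uniformly. Since $r_{z_j}-s_j$ converges in $C^2$ near $D$, uniform convexity shows that the distance between $w(x,z_i)$ and $w(x,z_j)$ tends to zero as $i,j\to\infty$, uniformly in $x\in U^-$. Near $D$, the functions $\log H(x,\cdot)$ are equicontinuous by Harnack's inequality and interior estimates for $P^*$. The tensors $\operatorname{Hess}r_x$ are equicontinuous by Lemma 4. Thus eq. (12) gives

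$$\frac{H(x,z_j)/H(o,z_j)}{H(x,z_i)/H(o,z_i)}\longrightarrow1\qquad(i,j\to\infty),$$

uniformly in $x\in U^-$. Step 1 also gives $r(x,z_i)=r(x,o)+s_i+O(1)$. Letting $i\to\infty$ in both relations, we find

$$\frac{F(x,z_j)}{k(x)}=H(o,z_j)\,\big(s_j+\beta^+(x)+O(1)\big)^\kappa\,(1+o(1)),\tag{13}$$

uniformly in $x\in U^-$ as $j\to\infty$.

*Step 3: optional stopping.* By angle comparison there is $\epsilon\in(0,1)$ such that the closed ball of radius $\epsilon s_j$ around $x_j=\gamma(-s_j)$ lies in $U^-$ for large $j$. Start the $k$-process $X$ at $x_j$. Let $\tau$ be its exit time from this ball, and put $T=\tau\wedge s_j^2$.

If $\tau\le t$, then $X(t)$ is at distance at least $\epsilon s_j/2$ from $x_j$ or from $X(\tau)$. Lemma 1 and the strong Markov property give $\mathbb P(\tau\le t)\le8qt/(\epsilon s_j)^2$. Hence $\mathbb E[T]\ge cs_j^2$, with $c>0$ independent of $j$.

By eq. (11), the process $\beta^+(X(t))-s_j$ is a standard Brownian motion. The variable $Y_j=(\beta^+(X(T))-s_j)/2s_j$ therefore satisfies

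$$|Y_j|\le\tfrac12,\qquad \mathbb E[Y_j]=0,\qquad \mathbb E[Y_j^2]\ge c/4.$$

Since $PF_{z_j}=0$, the process $(F_{z_j}/k)(X(t\wedge T))$ is a bounded martingale. By eq. (13), this implies $\mathbb E[(1+Y_j)^\kappa]\to1$.

If $\kappa\ne1$, then on $|y|\le\frac12$ the function $(1+y)^\kappa-1-\kappa y$ has constant sign and modulus at least $c'y^2$, with $c'>0$. This contradicts the last limit. Hence $\kappa=1$. $\square$

### 4.2 Higher rank

The next lemma is the analytic case of the construction of flats by Ballmann, Brin and Eberlein, see [2, Section IV.4]. We include a proof because no group action is available here.

**Lemma 5.** *The regular vectors form a dense open set, on which $\mathfrak f$ is smooth. If $v\in T_xM$ is regular, then $\exp_x$ maps $\mathfrak f(v)$ isometrically onto a totally geodesic flat, and $\mathfrak f(u)=\mathfrak f(v)$ for every regular $u\in\mathfrak f(v)$.*

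**Proof.** For $e\in T_xM$, let $E$ be its parallel translate along $\gamma_v$, and put

$$Q_v(e)=-\int_0^1\langle \mathrm{Rm}(E,\dot\gamma_v)\dot\gamma_v,E\rangle\,dt.$$

This form is nonnegative and analytic in $v$. By analyticity along $\gamma_v$, its kernel is $\mathfrak f(v)$. The regular vectors are thus those where $Q_v$ has maximal rank, which proves the first assertion.

Choose a smooth frame $e_1,\dots,e_\ell$ of $\mathfrak f$ near a regular $v$. For small $u\in\mathbb R^\ell$, let $v(s)$ start at $v$ and be parallel along a curve $c$ with $\dot c=\sum u_ie_i(v(s))$. The variation fields of $\gamma_{v(s)}$ are parallel, so these geodesics stay at bounded distance from $\gamma_v$. The union $\Pi$ of all geodesics at bounded distance from $\gamma_v$ thus contains an $\ell$-dimensional disc through $x$. By the flat strip theorem, $\Pi\subset\Phi=\exp_x\mathfrak f(v)$. Since $\Pi$ is convex, $\Phi$ is totally geodesic near $x$, and by analyticity everywhere.

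For $u\in\mathfrak f(v)$ near $v$, the space $\mathfrak f(u)$ is close to $T_x\Phi$. It is also the sum of its parts tangent and normal to $\Phi$, because $\Phi$ is totally geodesic. Hence $\mathfrak f(u)=T_x\Phi$. The restriction of $\exp_x$ to $\mathfrak f(v)$ is therefore a local isometry on an open cone, and by analyticity everywhere. It follows that $\mathfrak f(u)\supset\mathfrak f(v)$ for every nonzero $u\in\mathfrak f(v)$. $\square$

For a nonzero $u\in T_xM$, let $\beta_u$ be $|u|$ times the Busemann function of $\gamma_u(\infty)$ that vanishes at $x$.

**Proposition 3.** *Let $\ell\ge2$ and let $v$ be regular. On each connected component of the regular vectors in $\mathfrak f(v)$, the map $u\mapsto\beta_u$ is the restriction of a linear map. Moreover, $\Omega$ vanishes on $\mathfrak f(v)\times\mathfrak f(v)$.*

**Proof.** We may assume that $v\in T_oM$ and $|v|=1$, and it suffices to prove linearity near $v$. For unit vectors $w$ in a neighborhood $O$ of $v$, choose linear isometries $\iota_w:\mathbb R^\ell\to\mathfrak f(w)$, smooth in $w$, with $\iota_we_1=w$. The map $(w,u)\mapsto\iota_wu$ is a submersion into $T_oM$ at $(v,e_1)$. Shrink $O$ and choose a small ball $U$ around $e_1$, so that the image of the product measure on $O\times U$ has a bounded density supported in $\{\frac12<|y|<2\}$.

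Put $z(s,w,u)=\exp_o(s\iota_wu)$. By Lemma 5, this map is $s$-Lipschitz in $u$. Fix $x'\in M$ and let $\psi(z)=k_z(x')$. By eq. (10),

$$\int_O\int_U\big|\nabla_u[\psi(z(s,w,u))]\big|^2\,du\,dw\le Cs^{2-q}\int_{s/2<|y|<2s}|\nabla\psi|^2(\exp_oy)\,dy\longrightarrow0$$

as $s\to\infty$. Apply the Poincaré inequality on $U$, and take a diagonal subsequence over a countable dense set of points $x'$. Since the functions $k_z$ are locally equicontinuous, we obtain $s_j\to\infty$ such that

$$k_{z(s_j,w,u)}-k_{z(s_j,w,u')}\longrightarrow0$$

locally uniformly, for almost every $(w,u,u')$.

For almost every $w$, a further subsequence therefore gives the same limit $k$ for almost every $u$. Fix such a $w$ and identify $u$ with $\iota_wu$. Lemma 4, and continuity of $\beta_u$ in $u$, give

$$\Delta\beta_u+2(A+\nabla\log k)\cdot\nabla\beta_u=0\qquad\text{for all }u\in U.\tag{14}$$

Thus all these Busemann functions solve the same linear equation.

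For each $y\in M$, the function

$$u\longmapsto\beta_u(y)=\lim_{s\to\infty}\frac{r(y,\exp_osu)^2-s^2|u|^2}{2s}$$

is convex, because $\operatorname{Hess}r_y^2\ge2g$ and $\exp_o\mathfrak f(w)$ is a flat. Hence $\beta_u+\beta_{u'}-2\beta_{(u+u')/2}$ is a nonnegative solution of eq. (14). It vanishes at $o$, so by the strong maximum principle it vanishes identically. Thus $u\mapsto\beta_u$ is affine on $U$. Being positively homogeneous, it is linear.

For almost every $w$, the same argument for $P^*$ gives eq. (14) with $-A$ and some $k^*>0$ in place of $A$ and $k$. Subtracting, we see that $2A+d\log(k/k^*)$ annihilates $\nabla\beta_u$ for $u\in U$. On the flat, $\nabla\beta_u$ is the constant field $-u$. This one-form therefore restricts to zero on the flat, and so does its exterior derivative $2\Omega$.

Both conclusions hold for almost every $w\in O$, with the same $U$. They pass to $w=v$ by continuity. $\square$

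**Proposition 4.** *If $M$ is irreducible and $\ell\ge2$, then $M$ is a symmetric space of noncompact type.*

**Proof.** For $0<\delta<\pi/2$, let $C_\delta\subset\mathbb R^\ell$ be the open cone of vectors at angle less than $\delta$ from $e_1$. Let $\Xi_\delta$ consist of those $\xi\in\partial M$ for which there is a linear family of functions $(f_u)_{u\in\mathbb R^\ell}$, vanishing at $o$, such that $f_{e_1}=\beta_\xi$ and $f_u$ is a Busemann function for every unit $u\in C_\delta$. Compactness of $\partial M$ shows that $\Xi_\delta$ is closed.

We claim that, for every regular unit vector $v\in T_xM$,

$$\gamma_v(\infty)\in\Xi_\delta\iff\text{every nonzero }u\in\mathfrak f(v)\text{ with }\angle(u,v)<\delta\text{ is regular}.\tag{15}$$

The implication from right to left is Proposition 3.

Conversely, let $(f_u)$ be such a family at $\gamma_v(\infty)$, and put $Z_u=-\nabla f_u$. Polarization gives $\langle Z_u,Z_{u'}\rangle=u\cdot u'$. For $u\in C_\delta$ and any $u'$, the forms $\operatorname{Hess}f_u\pm\epsilon\operatorname{Hess}f_{u'}$ are nonnegative for small $\epsilon$. Their sum annihilates $Z_u$, so each of them does. By linearity, $\nabla_{Z_u}Z_{u'}=0$ for all $u,u'$.

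The fields $Z_u$ therefore commute, their integral curves are geodesics, and they are parallel Jacobi fields along $\gamma_v$. In particular, $u\mapsto Z_u(x)$ identifies $\mathbb R^\ell$ isometrically with $\mathfrak f(v)$.

Suppose that some $u\in C_\delta$ is not regular. Choose a nonzero $e\in\mathfrak f(u)$ perpendicular to $\mathfrak f(v)$. Let $\phi_w$ be the time one flow of $Z_w$, and put $J(w)=d\phi_w(e)$ for $w\in\mathbb R^\ell$. This is a Jacobi field along every line in $\mathbb R^\ell$, so $|J|$ is convex. It is nonincreasing in each direction $w\in C_\delta$, because $\nabla_{Z_w}J=-(\operatorname{Hess}f_w)J$.

Two Jacobi fields with the same initial value that are bounded on a ray coincide. Hence, along $\mathbb Ru$, the field $J$ is the parallel field with initial value $e$. Since $\mathbb Ru+C_\delta=\mathbb R^\ell$, the convex function $|J|$ is bounded, and hence constant. Then $J$ is parallel along $\gamma_v$, so $e\in\mathfrak f(v)$. This contradiction proves eq. (15).

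Let $\Xi'$ consist of the points of $\Xi_\delta$ that equal $\gamma_v(\infty)$ for at least one regular $v$. By eq. (15) we can fix $\delta$ so that $\Xi'$ is nonempty. For $\xi\in\Xi'$, the vector $-\nabla\beta_\xi(x)$ is regular for a dense set of $x$, since $\beta_\xi$ and $Q_v$ are analytic. The right hand side of eq. (15) is unchanged when $v$ is replaced by $-v$. Hence $s_x\xi\in\Xi'$ for a dense set of $x$, and the closure of $\Xi'$ is invariant under every $s_x$.

It remains to see that this closure is proper. Otherwise $\Xi_\delta=\partial M$. For regular $v$, eq. (15) and connectedness of the unit sphere of $\mathfrak f(v)$ then show that every nonzero vector in $\mathfrak f(v)$ is regular. Proposition 3 gives $\beta_{-v}=-\beta_v$. Both functions are convex, so $\nabla\beta_v$ is a parallel vector field. This contradicts irreducibility. Theorem 1 now applies. $\square$

**Proposition 5.** *If $M$ is irreducible and $\ell\ge2$, then $M$ is of complex type and $\Omega=0$. Conversely, $\Delta-\frac16\mathrm{Scal}$ is exact on every space of complex type.*

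**Proof.** By Proposition 4, $M$ is symmetric. Let $\mathfrak a$ be the tangent space of a maximal flat, let $\alpha$ run over the positive restricted roots with multiplicities $m_\alpha$, and put

$$\rho=\tfrac12\sum m_\alpha\alpha,\qquad \varpi=\prod\alpha^{m_\alpha/2},\qquad \Lambda=\prod(\sinh\alpha)^{m_\alpha/2}$$

on the positive chamber. In polar coordinates around $y$ we have $G_y=\varpi/\Lambda$. The formula for the radial part of the Laplacian [15, Chapter II] gives

$$\frac{\Delta G_y}{G_y}=\frac{\Delta_{\mathfrak a}\varpi}{\varpi}-\frac{\Delta_{\mathfrak a}\Lambda}{\Lambda}.\tag{16}$$

Fix $x$ and let $y$ recede along a geodesic, so that the radial coordinate of $x$ is $su$, with $u$ a unit vector in the open chamber. The right hand side of eq. (16) equals

$$s^{-2}(\Delta_{\mathfrak a}\varpi/\varpi)(u)-|\rho|^2+O(e^{-cs})$$

for some $c>0$.

On the other hand, $A_y(x)$ converges exponentially fast. For $e$ tangent to the flat, the integrand in eq. (7) vanishes by Proposition 3. For a unit $e$ in the root direction $\alpha$, the field $J$ is the parallel translate of $e$ multiplied by

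$$\frac{\sinh((s-t)\alpha(u))}{\sinh(s\alpha(u))}$$

at distance $t$ from $x$, while $|\Omega|$ is constant by eq. (9). Thus eq. (8) leaves no room for a term of order $s^{-2}$, and $\Delta_{\mathfrak a}\varpi=0$.

Near a generic point of the wall of a simple root $\alpha$, the function $\varpi$ is $\alpha^\nu$ times a smooth positive function, where $\nu=(m_\alpha+m_{2\alpha})/2$. Harmonicity forces $\nu(\nu-1)=0$, so $m_\alpha+m_{2\alpha}=2$. Since $m_\alpha$ is even whenever $2\alpha$ is a root, we get $m_\alpha=2$ and $m_{2\alpha}=0$. Every indivisible root is Weyl conjugate to a simple one. By Theorem 2, $M$ is of complex type.

On any space of complex type, Weyl's denominator formula gives $\Delta_{\mathfrak a}\Lambda=|\rho|^2\Lambda$. The lowest order term of this identity is $\Delta_{\mathfrak a}\varpi=0$. By eq. (16), $\Delta+|\rho|^2$ is exact, as in [11], and Lemma 2 gives $|\rho|^2=-\frac16\mathrm{Scal}$. For the given operator $P$, eq. (8) now reads $|A_y|^2=0$. Hence $\Omega=0$. $\square$

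## 5 Exact models

By a *factor* of $g$ we mean a non-Euclidean irreducible factor in its de Rham decomposition.

**Theorem 3.** *Assume (A1) and (A3). If the Laplace approximation is exact for some drift satisfying (A2), then every factor of $g$ of dimension other than three is of complex type.*

*Suppose in addition that the scalar curvature of each three-dimensional factor, if there are any, has a local minimum. Then the following statements are equivalent.*

1. *The Laplace approximation is exact for some drift satisfying (A2).*
2. *The Laplace approximation is exact for $b=0$.*
3. *Every factor of $g$ is of complex type, and $L=\Delta+2\nabla\log h\cdot\nabla$ for a positive solution $h$ of $\Delta h=\frac16\mathrm{Scal}\cdot h$.*

**Proof.** We first show that exactness of an operator $P$ passes to the terms of a nontrivial product $M=M_1\times M_2$. For regular $v=(v_1,v_2)$, the space $\mathfrak f(v)$ contains $(v_1,0)$ and $(0,v_2)$. By Proposition 3 and density of the regular vectors, $\Omega$ has no mixed components. For $q=2$ this follows from Lemma 3 instead. Being closed, $\Omega$ is a sum of closed forms on $M_1$ and $M_2$.

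After a change of gauge we thus have $P=P_1+P_2$, where $P_i$ acts on $M_i$ and has potential $-\frac16\mathrm{Scal}_{M_i}$. The kernel factorizes as $F=F_1F_2$, and

$$P_1F_1/F_1+P_2F_2/F_2=0.$$

Each term vanishes on its own diagonal by eq. (17) and eq. (18) in the appendix. Hence both terms vanish identically, and each $P_i$ is exact.

Suppose now that the Laplace approximation is exact. By Proposition 1 and induction, $L$ is gauge equivalent to a sum of exact operators on the Euclidean part and on the factors. On the Euclidean part, $\Omega=0$ by eq. (9). By Lemma 3, each factor has dimension at least three. A factor of larger dimension has rank at least two by Proposition 2. By Proposition 5 it is of complex type, and $\Omega$ vanishes on it. This proves the first assertion.

In dimension three we have $|\mathrm{Rm}|^2=4|\mathrm{Ric}|^2-\mathrm{Scal}^2$, so eq. (9) becomes

$$\Delta\mathrm{Scal}=-3\big|\mathrm{Ric}-\tfrac13\mathrm{Scal}\cdot g\big|^2-15|\Omega|^2.$$

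Thus Scal is superharmonic, and it is constant near a local minimum. Both terms on the right then vanish locally, and by analyticity everywhere. The factor has constant curvature, so it is hyperbolic space, and $\Omega$ vanishes on it.

Under statement 1 and the additional hypothesis, we therefore have $\Omega=0$ on $M$. Hence $L=h^{-1}(\Delta-\frac16\mathrm{Scal})h$ for some $h>0$, and $L1=0$ gives statement 3.

Under statement 3, $L$ is exact by Proposition 5. For $b=0$ the minimizers are geodesics, which are unique and nondegenerate by (A3). In this case $S=r^2/2t$ and $a=F$, so eq. (6) gives $\hat p=p$. This is statement 2, which implies statement 1. $\square$

In the following three settings the drift can be determined as well, and no proviso about dimension three is needed.

**Theorem 4.** *Assume (A1), (A2) and one of the following conditions.*

- *(a) The dimension is $q\le2$.*
- *(b) Condition (A3) holds, and $\log\mathrm{vol}\{r_o\le s\}=o(s)$ as $s\to\infty$.*
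- *(c) We have $cI\le\sigma\sigma^\top\le CI$ for positive constants $c,C$, and $L$ is symmetric with respect to some smooth positive density.*

*Then the Laplace approximation is exact if and only if some diffeomorphism of $\mathbb R^q$ transforms $L$ into the Euclidean Laplacian and $b$ into an affine vector field.*

**Proof.** Suppose that the approximation is exact. We first show that $g$ is flat. In case (a) this is Lemma 3.

In case (b) there is no factor of complex type, since such a factor has exponential volume growth. On a three-dimensional factor, $V=-\frac16\mathrm{Scal}$ is nonnegative, and it is subharmonic by the preceding proof. By eq. (8), $\Delta+V$ has a positive supersolution. Hence $\int V\varphi^2\le\int|\nabla\varphi|^2$ for compactly supported $\varphi$.

Let $\eta$ be a cutoff that equals one on a ball of radius $s$, vanishes outside the concentric ball of radius $2s$, and has $|\nabla\eta|\le1/s$. Take $\varphi=V^m\eta^N$ with $m\in\mathbb N$ and $N=2m+1$. Since $V^m$ is subharmonic, integration by parts gives

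$$\int(V\eta^2)^N\le\int V^{2m}|\nabla\eta^N|^2=N^2\int(V\eta^2)^{N-1}|\nabla\eta|^2.$$

By Hölder's inequality, $\|V\eta^2\|_{L^N}\le(N/s)^2\,\mathrm{vol}\{r_o\le2s\}^{1/N}$. Taking $s=N/\epsilon$ and $N\to\infty$ yields $\sup V\le\epsilon^2$. Thus $V=0$, which by (A3) makes the factor flat. So there are no factors, and $g$ is flat.

In case (c) we may choose the gauge $A=0$. The kernel in eq. (6) is then symmetric, and $K_t(x,y)^2\le K_t(x,x)K_t(y,y)$. Letting $t\to\infty$ gives $G\le1$. Hence $V(y)=-\Delta G_y(y)\ge0$ for every $y$, and $G_y$ is superharmonic. Moreover,

$$\int_{r_y\le s}G_y\,d\mathrm{vol}\ge\int_{r_y\le s}G_y^2\,d\mathrm{vol}=c_qs^q.$$

The weak Harnack inequality for uniformly elliptic operators in divergence form now gives $\inf G_y>0$. Thus $u=G_{y'}/G_y$ is a bounded solution of the uniformly elliptic equation $\operatorname{div}(G_y^2\nabla u)=0$, and it is constant by Harnack's inequality. The equality $u(y)=u(y')$ gives $G\equiv1$, and $g$ is flat by Lemma 2.

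In all three cases we may now use Euclidean coordinates for $g$. By Lemma 2, $L=h^{-1}\Delta h$ for a positive function $h$, which is harmonic because $L1=0$. By Liouville's theorem $h$ is constant, so $L=\Delta$. The same theorem and Proposition 1 show that $a(t,x,y)$ is independent of $x$. By eq. (5), so is $\Delta S$.

A nonnegative function with constant Laplacian is a polynomial of degree at most two. This applies to $S(t,\cdot,y)$, and by eq. (5), $b\cdot\nabla(tS)$ is also such a polynomial. Letting $t\to0$, we see that $b(x)\cdot(x-y)$ is a polynomial in $x$ for every $y$. Hence $b$ is polynomial, and by (A2) it is affine.

Conversely, let $L=\Delta$ be Euclidean and let $b$ be affine. The energy is then a strictly convex quadratic functional, and the Gaussian density $p$ is $e^{-S}$ times a function of $t$. The amplitude $a$ also depends only on $t$, so $\hat p$ solves the backward equation. The ratio $p/\hat p$ is therefore constant, and it tends to one as $t\to0$. $\square$

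## 6 Discussion

### 6.1 The role of the assumptions

Completeness cannot be dropped from the classification of exact operators. On $(0,\infty)\times\mathbb R^3$, consider the cone metric $ds^2+s^2|dy|^2$. It has nonpositive curvature and $\mathrm{Scal}=-6/s^2$. Two points with $\theta=|y-y'|<\pi$ are joined by a geodesic in a flat sector, and $G=\sin\theta/\theta$. Hence

$$\big(\Delta-\tfrac16\mathrm{Scal}\big)G=s^{-2}(\Delta_y+1)G=0.$$

This four-dimensional metric satisfies the exactness equation near the diagonal, but is neither locally symmetric nor locally a product. Local identities such as eq. (9) therefore cannot by themselves yield Theorem 3.

In dimension three the power in eq. (13) is linear, and the martingale argument gives no information. For an exact operator $P$ in this dimension, the relation $\mathcal M_xP=\mathcal D\mathcal M_x$ gives Kirchhoff's formula for $\partial_t^2-P$. A three-dimensional factor other than hyperbolic space would thus give a Huygens operator on a static spacetime that is not conformally flat. The remaining case of Theorem 3 is in this way a special case of Hadamard's problem [14], and we do not settle it. Nor do we list all exact drifts on the curved spaces in eq. (2), or treat partial observations.

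### 6.2 Examples

The densities below are known, see [11, 4]. They show that every geometry allowed by Theorem 3 comes from an equation of the form eq. (1).

**Example 1.** Consider $n$ assets with a common lognormal volatility,

$$dY_i=e^{Z}\circ dB_i\quad(i=1,\dots,n),\qquad dZ=dB_0.$$

The metric $e^{-2z}|dy|^2+dz^2$ is hyperbolic of dimension $n+1$, and $L=\Delta+n\,\partial_z$. For $n=2$, statement 3 of Theorem 3 holds with $h=e^z$. The Laplace approximation is then exact, and the Lebesgue density of the transition from $(y,z)$ to $(y',z')$ is

$$\frac{e^{-z-z'}}{(2\pi t)^{3/2}}\,\frac{r}{\sinh r}\,e^{-r^2/2t},\qquad \cosh r=\cosh(z-z')+\tfrac12e^{-z-z'}|y-y'|^2.$$

For every other $n\ge1$, Theorem 3 shows that no drift satisfying (A2) makes the approximation exact. This remains true for every other factorization of the same diffusion matrix.

**Example 2.** Identify a space of complex type with the solvable group $\mathsf{NA}$ of an Iwasawa decomposition, which is diffeomorphic to $\mathbb R^q$. Let $\sigma_1,\dots,\sigma_q$ be a left-invariant orthonormal frame. Then $L=\Delta+2\nabla\log h\cdot\nabla$, where $h(\mathsf{na})=e^{\rho(\log\mathsf a)}$ and $\Delta h=-|\rho|^2h$. The Laplace approximation is therefore exact for $b=0$. Products of these models with Brownian motion realize all the metrics in eq. (2).

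For a concrete case, let $W$ be an upper triangular $n\times n$ matrix with independent entries. Take standard real Brownian motions on the diagonal, and entries $\sqrt2(B'+iB'')$ above it, with $B'$ and $B''$ independent standard Brownian motions. The solution of $dX=X\circ dW$ with $X(0)=I$ is a matrix geometric Brownian motion of real dimension $n^2$. With respect to the Riemannian volume, both its density and its Laplace approximation equal

$$(2\pi t)^{-n^2/2}\prod_{i<j}\Big(\frac{x_{ii}}{x_{jj}}\,\frac{\lambda_i-\lambda_j}{\sinh(\lambda_i-\lambda_j)}\Big)\exp\Big(-\frac1{2t}\sum_i\lambda_i^2\Big),$$

where $e^{\lambda_1},\dots,e^{\lambda_n}$ are the singular values of $x$.

## A Local equations for an exact operator

We prove Lemma 2. After a change of gauge, the equations $PF(\cdot,y)=0$ and $P^*F(y,\cdot)=0$ read $((\nabla\pm A_y)^2+V)G_y=0$. Their sum is eq. (8), and their difference is $\operatorname{div}(G_y^2A_y)=0$.

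Let $\mathcal Q$ denote any universal tensor that is quadratic in $\mathrm{Rm}$ and $\Omega$. In normal coordinates $w$ at $y$, the Jacobi equation and eq. (7) give

$$\log G_y=\tfrac1{12}\mathrm{Ric}(w,w)+\tfrac1{24}\nabla_w\mathrm{Ric}(w,w)+\tfrac1{80}\nabla^2_{w,w}\mathrm{Ric}(w,w)+\mathcal Q(w,w,w,w)+O(|w|^5),\tag{17}$$

$$A_y=\tfrac12\Omega(w,\cdot)+\tfrac13\nabla_w\Omega(w,\cdot)+O(|w|^3).\tag{18}$$

The linear term of $\operatorname{div}(G_y^2A_y)=0$ shows that $\Omega$ is coclosed. Being also closed, it is annihilated by the Hodge Laplacian.

Write eq. (8) as

$$\Delta\log G_y+|\nabla\log G_y|^2+V+|A_y|^2=0.$$

The constant term gives $V=-\frac16\mathrm{Scal}$. By the contracted Bianchi identity, the quadratic term is

$$\tfrac1{80}\big(2\Delta\mathrm{Ric}+6\nabla^2\mathrm{Scal}\big)-\tfrac1{12}\nabla^2\mathrm{Scal}+\mathcal Q=0.$$

This equation and its trace give

$$\Delta\mathrm{Ric}=\tfrac13\nabla^2\mathrm{Scal}+\mathcal Q,\qquad \Delta\mathrm{Scal}=\mathcal Q.$$

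Use harmonic coordinates, in which $\mathrm{Ric}_{ij}$ equals $-\frac12g^{kl}\partial_k\partial_lg_{ij}$ up to lower order terms, and regard Scal as a separate unknown. The last two equations and the Hodge equation form an analytic system for $(g,\mathrm{Scal},\Omega)$, of orders $(4,2,2)$ in these unknowns. Its principal symbol is triangular, and the diagonal blocks are nonzero multiples of $|\zeta|^4$, $|\zeta|^2$ and $|\zeta|^2$ times the identity. The system is thus elliptic in the sense of Douglis and Nirenberg, and its smooth solutions are analytic by Morrey's theorem [18].

Harmonic functions of an analytic metric are analytic, so the harmonic charts form an analytic atlas. By eq. (7), the gauge $A_o$ is analytic, and so is $V$.

Exactness says that all Hadamard coefficients of $P$ after the leading one vanish. By Gilkey's formula [13], the second of these has diagonal value proportional to

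$$60\Delta V+60\,\mathrm{Scal}\,V+180V^2+12\Delta\mathrm{Scal}+5\,\mathrm{Scal}^2-2|\mathrm{Ric}|^2+2|\mathrm{Rm}|^2+30|\Omega|^2,$$

where $|\Omega|^2=\Omega_{ij}\Omega^{ij}$. Substituting $V=-\frac16\mathrm{Scal}$ gives eq. (9).

Finally, if $G\equiv1$, then $\mathrm{Ric}=0$ by eq. (17), and eq. (9) gives $\mathrm{Rm}=0$ and $\Omega=0$. $\square$
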